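# The Approximation Threshold of Separable Target Assignment and Path Finding Is the Number of Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a polynomial-time algorithm can gain by coordinating the teams of a TAPF (target-assignment and path-finding) instance. Let $R$ be the largest makespan that any team needs when it is alone. This is the key of the root node of the CBM algorithm of Ma and Koenig. We call an instance *separable* if every team, when alone, can finish within $R$ steps without touching the starts and targets of the other teams. Moving the $K$ teams of such an instance one after another takes at most $K(R-1)+1$ steps.

We prove that it is NP-hard to save even one of these steps. For all fixed $K,T\ge2$, it is NP-hard to tell whether a separable instance with $R=T$ has optimal makespan $T$ or $K(T-1)+1$. Unless P = NP, the best approximation factor for separable instances is therefore exactly $K$. We show that this threshold also holds on 4-neighbor grids with blocked cells. If all starts and targets are distinct dead ends, the best factor is $\Theta(K)$ on general graphs, $\Omega(\sqrt K)$ on grids and, in both cases, exactly 2 for two teams. The strongest published hardness factor that we know for TAPF is $3/2$.

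**Keywords:** hardness of approximation; multi-agent path finding; network flow; target assignment

## 1 Introduction

The robots in an automated warehouse fall into teams, such as the robots that serve the same inventory station. Robots of one team can take over each other's targets, but all teams share the same aisles. Ma and Koenig [12] model this setting as the **TAPF problem**, whose objective is the makespan. Their **CBM (Conflict-Based Min-Cost-Flow) algorithm** solves it optimally. Its low level plans for one team with network flow, in polynomial time. Its high level resolves collisions between teams with a search that can take exponential time.

It is natural to keep the low level and look for a polynomial-time high level that loses little in makespan. If waiting teams do not obstruct a moving team, there is a trivial candidate: let the teams take turns. It loses a factor of at most $K$ for $K$ teams. It also looks wasteful, since almost all teams are idle at any time. We show that no polynomial-time algorithm has a better guarantee on these instances unless P = NP.

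### 1.1 Related Work

Three lines of work are close to ours.

- **Optimal solutions.** TAPF with one team is solvable in polynomial time [17]. With two teams it is NP-hard [18], even on planar graphs [16], grids with blocked cells [7] and trees [8].

- **Approximate solutions.** Ma et al. [13] rule out factors below $4/3$ for two teams, which is the bound quoted in [12]. Tan and Grastien [15] raise it to $3/2$, the best factor listed in a recent overview [11]. These bounds neither grow with the number of teams nor come with matching algorithms.

- **Routing with congestion.** Congestion is hard to approximate in directed [4] and undirected [1] graphs when the number of commodities is unbounded. From this literature we take the idea of representing the answers of a proof system by paths that compete for shared resources. Our proof system is a variant of the $K$-prover system of Feige [5].

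Separability is a team version of the well-formed infrastructures of Čáp et al. [3], with an added bound on detours. Letting agents take turns in such environments is a standard idea.

### 1.2 Contribution

We determine the approximation threshold of separable TAPF for every number of teams. The table lists our results for fixed $K\ge2$. Taking turns achieves factor $K$ in every row.

| Instances | Optimal makespans that are NP-hard to distinguish | No factor below (unless P = NP) |
|---|---|---|
| separable | $T$ and $K(T-1)+1$, for $T\ge2$ | $K$ |
| separable, on grids | $T$ and $>K(T-C_K)$, for $T>C_K$ | $K$ |
| dead-end | $\le T$ and $\ge 2T+K-5$, for $T\ge4$ | $\max\{2,(K+3)/4\}$ |
| dead-end, on grids | $\le c+O(\sqrt K)$ and $\ge 2c+K-1$, for $c\ge1$ | $\max\{2,\Omega(\sqrt K)\}$ |

Here $C_K$ depends only on $K$. The first row matches the upper bound to the time step for all $K$ and $T$. It also yields an unconditional example in which the linear relaxation of the integer program in [12] has the same gap.

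Two gadgets drive the proofs, and both rely on agents of a team being exchangeable. A *belt* carries the flow of one team over any distance almost instantly, but no other team can cross it in time. A *counter* lets the flow of a team pass only in batches of a prescribed size, which stops the team from spreading its load over several routes.

## 2 Separable TAPF

This section defines our classes of instances and proves the upper bound.

### 2.1 Definition and Properties

An instance consists of a connected undirected graph $G$ and $K$ teams. Team $i$ has one agent on each vertex of a set $S_i$ of *starts*, and it has a set $D_i$ of *targets* with $|D_i|=|S_i|$. The sets $S_i$ are pairwise disjoint, and so are the sets $D_i$. A start may also be a target. The vertices of $S_i\cup D_i$ are the *endpoints* of team $i$.

In each step, every agent waits or moves along an edge. Two agents may neither occupy the same vertex at the same time nor traverse an edge in opposite directions in the same step. As in [12], an agent may enter a vertex that another one is leaving, so the agents on a full cycle can rotate. A *solution* has *makespan* at most $M$ if, from time $M$ on, every agent rests on a target of its team. We write OPT for the smallest makespan.

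The **root key** $R$ is the maximum, over all teams, of the optimal makespan of that team alone in $G$. Clearly $R\le\mathrm{OPT}$. We ignore the trivial case $R=0$.

An instance is **separable** if no two teams share an endpoint and every team, when alone, has a solution of makespan at most $R$ that avoids the endpoints of all other teams. The one-team algorithm of [17] tests this condition and finds these solutions in polynomial time.

An instance is a **dead-end instance** if all starts and targets are pairwise distinct vertices of degree one. A **grid** is a finite induced subgraph of the infinite 4-neighbor grid.

The following property is a form of the known fact that single-commodity flows over time need no intermediate storage (compare [9]).

**Property 1.** *Every dead-end instance is separable.*

*Reason.* We may assume that $G$ has at least three vertices. Fix a team $i$ with $m$ agents and a solution of makespan at most $R$ for this team alone. Give each of its endpoints a twin leaf with the same neighbor. Redirect to the twin every stay at a start other than the initial stay, and every stay at a target other than the final stay. Now starts are only left and targets are only entered. Call the twins and the endpoints of other teams *spare leaves*.

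Consider flows over $R$ steps in which starts are only left, targets are only entered, every other vertex holds at most one unit at a time, and edge collisions are ignored. For $A\subseteq S_i$ and $B\subseteq D_i$, let $o(A,B)$ be the largest such flow from $A$ to $B$ with unlimited supplies and demands. By the max-flow min-cut theorem for the time-expanded network, a flow with one unit per start and per target exists if and only if
$$o(A,B)\ge|A|+|B|-m\qquad\text{for all }A,B.$$
Our solution shows that this condition holds.

Ford and Fulkerson [6] prove that a maximum flow over time with unlimited supplies and demands is attained by repeatedly sending flow along simple paths. Such paths contain no spare leaf. Deleting the spare leaves thus changes no value $o(A,B)$, so an integer flow exists without them. Finally, whenever two agents swap along an edge, let both wait and exchange their remaining paths. ∎

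For a solution and an oriented edge $uv$, the **net flow** $\phi_i(uv)$ is the number of moves of team $i$ from $u$ to $v$ minus the number from $v$ to $u$. It obeys *conservation*: the net flow of team $i$ out of a vertex set $X$ equals $|X\cap S_i|-|X\cap D_i|$.

### 2.2 Solution via Taking Turns

**Theorem 1.** *For every separable instance, a solution of makespan at most $K(R-1)+1\le K\cdot\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Team $i$ waits until time $(i-1)(R-1)$ and then executes the solution from the definition of separability. Its agents can be away from its endpoints only at the times $(i-1)(R-1)+1,\dots,i(R-1)$. These intervals are disjoint for different teams. A vertex or edge collision between two teams involves only vertices that both teams visit, and such vertices are not endpoints. Both teams would thus be away from their endpoints at the same time, which is impossible. ∎

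## 3 A Matching Lower Bound

Our reduction has two levels. The high level is a selection problem in which either all conflicts can be avoided or all $K$ teams must conflict in one place. The low level turns each selection into a stream of agents.

### 3.1 High Level of the Reduction

A **system** consists of disjoint sets $Q_1,\dots,Q_K$ of *questions*, the *answers* $0,\dots,r$, and a set of *tests*. A test is a tuple $((q_1,a_1),\dots,(q_K,a_K))$ in which $q_i\in Q_i$ and each $a_i$ is an answer. A *strategy* $f$ maps each question to an answer. The *load* of a test under $f$ is the number of indices $i$ with $f(q_i)=a_i$.

- A system is **good** if some strategy that never answers 0 gives every test load at most 1.
- A system is **bad** if every strategy gives some test load $K$.

We use the hardness of Label Cover [2, 14] in the following form. The input is a bipartite graph with sides $U,W$ and edge set $F$, together with a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\lambda:U\cup W\to\Sigma$ satisfies $e=uw$ if $\pi_e(\lambda(u))=\lambda(w)$. For every $\delta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to tell whether some labeling satisfies all edges or every labeling satisfies at most a $\delta$ fraction of them.

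**Property 2.** *For every fixed $K\ge2$ there is an $r$ for which it is NP-hard to distinguish good systems from bad ones.*

*Reason.* Take $\delta=1/K^2$. A *round* picks an edge $e_{ij}\in F$ for every pair $i<j$ of teams. The question of team $i$ in this round consists of the number $i$ and one vertex for each $j\ne i$. This vertex is the $U$-end of $e_{ij}$ if $i<j$, and the $W$-end of $e_{ji}$ if $j<i$. The answers $1,\dots,r$, where $r=|\Sigma|^{K-1}$, encode one label for each of these $K-1$ entries.

The answers of teams $i<j$ *agree* in a round if both are nonzero and their labels for the two ends of $e_{ij}$ satisfy $e_{ij}$. Create a test for every round and every $K$-tuple of answers of which no two agree. The system has polynomial size for fixed $K$.

If a labeling satisfies all edges, answer according to it. Any two of these answers agree in every round, so every test has load at most 1.

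Now suppose that every labeling satisfies at most a $\delta$ fraction of the edges. Fix a strategy and draw a round uniformly at random. Consider a pair $i<j$ and condition on all edges other than $e_{ij}$. The question of team $i$ then depends only on the $U$-end of $e_{ij}$, and that of team $j$ only on its $W$-end. Their answers thus define a labeling, where answer 0 is read as an arbitrary label. Hence the two teams agree with probability at most $\delta$. Since $\binom K2\delta<1$, there is a round in which no two teams agree. It yields a test of load $K$. ∎

### 3.2 Low Level of the Reduction

Fix a *batch size* $p\ge1$ and let $M=Kp$. Note that $M\ge p+1$. A vertex is *parked* for a team if it is both a start and a target of that team. We use three building blocks.

- A **belt** of team $i$ is a path of at least $2M$ vertices, all of degree two in $G$ and parked for team $i$. An *empty belt* is the same, except that it contains no endpoints.

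- A **counter** of team $i$ uses an arbitrary *helper* team $j\ne i$. It is a path $z_0,\dots,z_{n-1}$, where $n\ge8M$ is a multiple of $p+1$. Vertex $z_k$ is parked for team $j$ if $p+1$ divides $k$, and for team $i$ otherwise. A *return belt* of team $j$ connects $z_{n-1}$ to $z_0$. The vertices $z_1,\dots,z_{n-2}$ have degree two.

- A **junction** is a connected set of vertices without endpoints.

For example, the teams along a counter with $p=3$ are
$$j\,i\,i\,i\;\;j\,i\,i\,i\;\;\cdots\;\;j\,i\,i\,i.$$

Given a system, we create a junction for every test, called its **hub**. For every question $q\in Q_i$ we create:

1. a *source path* of $p$ starts of team $i$ that are not targets, followed by a junction called the *fork*;
2. a junction called the *join*, followed by a *sink path* of $p$ targets of team $i$ that are not starts;
3. for every answer $a$, a **lane** $(q,a)$ from the fork to the join.

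Lane $(q,a)$ begins with a belt. If $a\ne0$, it continues with a counter and another belt. It then passes through the hubs of all tests that contain $(q,a)$, in any order, with a further belt after each hub. These belts and counters belong to team $i$ and to this lane only. Every hub thus lies on exactly one lane of each team.

The *route* of a lane consists of the source path, the fork, the lane, the join and the sink path.

In this section, every junction is a single vertex. Section 4.1 needs larger junctions, so we state the analysis with two further notions. Let $g$ be an upper bound on the number of vertices that a route uses in one junction. The *door* of a hub is a vertex that separates, within the hub, the incoming belts from the outgoing belts. For now, $g=1$ and each hub is its own door. Let
$$T=p+g.$$

Finally, we add a vertex $v^*$ and connect it by empty belts to the first vertices of all source paths. This makes $G$ connected. We also attach a path $u_0,\dots,u_T$ to $v^*$ at $u_T$, and we give team 1 the start $u_0$ and the target $u_T$. The agent on $u_0$ is the *clock agent*. It needs $T$ steps to reach any target.

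For fixed $K$ and $p$, the construction takes polynomial time.

### 3.3 Analysis of Properties

We first construct solutions and then bound them from below.

**Property 3.** *For every lane, the agents on its route and on its return belt (if any) can reach targets of their teams within $T$ steps, using no other vertices.*

*Reason.* Every agent on the route advances without waiting until it reaches the $p$-th endpoint ahead of its start, and then stops. If positions are numbered along the route, an agent with start $s$ and destination $d$ is at position $\min\{s+t,d\}$ at time $t$. Starts and destinations are in the same order, so there are no collisions.

Each agent passes at most one junction, since belts have more than $p$ vertices. It therefore needs at most $p+g$ steps, and exactly $p$ steps if it passes none. The destinations are exactly the targets on the route. If the lane has no counter, we are done.

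Otherwise, the counter is full at time $p$, and all agents on it have stopped. The helpers have advanced to $z_p,z_{2p+1},\dots,z_{n-1}$, so none has left the counter. In step $p+1$, rotate the cycle formed by the counter and its return belt forward by one vertex. One helper moves from $z_{n-1}$ into the return belt and another one enters $z_0$. This restores the original pattern of teams on the cycle. ∎

We call this motion the *plan* of the lane.

**Property 4.** *The instance is separable and has root key $T$. If the system is good, then $\mathrm{OPT}=T$.*

*Reason.* The clock agent shows that $R\ge T$. In both solutions below it walks to $u_T$, and agents that take part in no plan stay on their parked vertices.

Team $i$ alone can execute the plans of the lanes $(q,0)$ for all $q\in Q_i$. Their routes are disjoint, since no hub lies on two lanes of one team. They contain no counters and thus no endpoints of other teams. Hence $R=T$ and the instance is separable.

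If a strategy $f$ gives every test load at most 1, the routes of all lanes $(q,f(q))$ are disjoint. Their plans can run simultaneously. ∎

For the next two properties, fix any solution of makespan at most $M$.

**Property 5.** *The net flow of team $i$ is the same on all belt and counter edges along any one of its lanes. For every $q\in Q_i$, these values sum to $p$ over the lanes of $q$.*

*Reason.* Consider a belt that is empty or belongs to another team. An agent of team $i$ starts outside it and needs more than $M$ steps to cross the edge between its $M$-th and $(M+1)$-st vertices. So $\phi_i$ vanishes on that edge and, by conservation, on all edges incident with the belt.

Contract every junction to a vertex. Each vertex of the lane between the fork and the join is either parked for team $i$ or not an endpoint of team $i$. Each edge that branches off there is incident with a belt of another team. Conservation gives the first claim. For the second, apply conservation to the source path together with the fork. ∎

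We call this value the *flow* of the lane.

**Property 6.** *The flow of every lane is a multiple of $p$.*

*Reason.* First consider a lane of team $i$ with a counter. Let $k$ be the smallest multiple of $p+1$ that is at least $3M$. Then $k<4M$. Call the agents that start on $z_{k-M},\dots,z_{k+M}$ *central*. Only they can cross the edge $z_kz_{k+1}$ within $M$ steps.

The central agents stay within $z_M,\dots,z_{6M}$, where all vertices have degree two. They therefore keep their order, and no other agent gets between them. At time $M$ all vertices of the counter are occupied, because they are targets. So the central agents again occupy consecutive vertices, which means that all of them have been displaced by the same integer $d$.

The agent from $z_k$ is a helper, so $z_{k+d}$ is a target of the helper team. Hence $p+1$ divides $d$. The agents that change sides of the edge $z_kz_{k+1}$ are $|d|$ consecutive agents, all going in the same direction. Exactly $p$ of every $p+1$ consecutive agents belong to team $i$. Thus
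$$\phi_i(z_kz_{k+1})=p\cdot\frac d{p+1},$$
which is a multiple of $p$.

Lane $(q,0)$ is the only lane of $q$ without a counter. Its flow is also a multiple of $p$, because the flows sum to $p$. ∎

**Property 7.** *If the system is bad, then $\mathrm{OPT}\ge Kp+1$.*

*Reason.* Suppose that a solution has makespan at most $M=Kp$. By Properties 5 and 6, every question $q$ has a lane $(q,f(q))$ with flow at least $p$. This defines a strategy $f$, and some test has load $K$ under it.

By conservation, each team enters the door of the hub of this test at least $p$ times. These $Kp$ entries happen at distinct times. The door is not a target and is thus empty from time $M$ on. Only the $Kp-1$ times $1,\dots,M-1$ are available, a contradiction. ∎

**Theorem 2.** *Fix $K\ge2$ and $T\ge2$. Given a separable instance with $K$ teams and root key $T$, it is NP-hard to distinguish $\mathrm{OPT}=T$ from $\mathrm{OPT}=K(T-1)+1$.*

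*Proof.* Apply the construction with $g=1$ and $p=T-1$ to the systems of Property 2. By Property 4, the instance is separable with root key $T$, and $\mathrm{OPT}=T$ if the system is good. If the system is bad, Property 7 gives $\mathrm{OPT}\ge K(T-1)+1$, and Theorem 1 gives equality. ∎

Choosing $T$ with $K(T-1)+1>\alpha T+\beta$ gives the following corollary.

**Corollary 3.** *Fix $K\ge2$, $\alpha<K$ and $\beta\ge0$. Unless P = NP, no polynomial-time algorithm finds a solution of makespan at most $\alpha\cdot\mathrm{OPT}+\beta$ for every separable instance with $K$ teams.*

Theorem 2 also limits admissible heuristics for CBM. Unless P = NP, every polynomial-time lower bound on OPT fails to exceed the root key $T$ on some separable instance with $\mathrm{OPT}=K(T-1)+1$. For the multi-commodity flow formulation of [12], no complexity assumption is needed. We use the familiar device of providing one bottleneck for every combination of paths (compare [10]).

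**Corollary 4.** *For all $K,T\ge2$, there is a separable instance with $K$ teams and $\mathrm{OPT}=K(T-1)+1$ whose $T$-step time-expanded network has a feasible fractional multi-commodity flow.*

*Proof.* Give each team one question, let $r=K$, and make every tuple of answers a test. This system is bad, so the instance with $g=1$ and $p=T-1$ has the stated optimal makespan. For each question, average the plans of the lanes $1,\dots,K$, where the remaining agents of that question wait. The average is a feasible fractional flow that places at most $1/K$ units on any hub at any time. The subgraphs of different questions share only hubs. The $K$ averages and the path of the clock agent therefore respect all capacities together. ∎

## 4 Grids and Warehouses

The experiments in [12] use grids and a simulated warehouse. We now show that grids have the same threshold $K$. We then consider starts and targets in dead ends, as in a warehouse whose storage locations lie off the aisles.

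### 4.1 Grids

We draw the lanes from left to right on horizontal *tracks* that are 20 rows apart. All cells that we do not mention are blocked. The successive stages of the drawing are separated by at least $2M$ columns, so the belts between them are long enough.

**Order of the lanes.** Initially, the lanes are sorted by team and, within a team, by question. A fork is a vertical line of cells that spans the $r+1$ tracks of its question, and the source path lies to its left. The counters come next. Each return belt runs two rows above its counter and is joined to it at both ends.

We then process the tests one at a time. For a test with lanes $\ell_1,\dots,\ell_K$, we rearrange the tracks into three groups:

1. for each $i$, the lanes of team $i$ that precede $\ell_i$;
2. the lanes $\ell_1,\dots,\ell_K$;
3. all remaining lanes.

We keep the order within each team. Bubble sort therefore reaches the new order by swapping adjacent lanes of *different* teams only. We draw a crossing for each swap, followed by the hub. After the last test we restore the initial order and draw the joins and sink paths. The vertex $v^*$ becomes a vertical line at the far left. The drawing has polynomial size.

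**Hubs.** In local coordinates, the $K$ consecutive tracks are joined by vertical lines at $x=-2$ and $x=2$. Between these lines, only the lowest track is kept. Its cell at $x=0$ is the door.

**Crossings.** Let the two tracks be the rows $y=\pm10$. The *vertical lane* bends at $(0,10)$ and $(0,-10)$. The *horizontal lane* bends at $(-8,-10)$, $(-8,0)$, $(8,0)$ and $(8,10)$. The two lanes meet only at the origin.

One cell cannot carry two streams at full rate, so we double both lanes near the origin. The part of the horizontal lane strictly between $(-3,0)$ and $(3,0)$ is replaced by the two branches
$$\{(x,1):|x|\le3\}\quad\text{and}\quad\{(x,-1):|x|\le3\}.$$
The part of the vertical lane strictly between $(0,3)$ and $(0,-3)$ is replaced by the corresponding branches in the columns $x=\pm1$. The four branches and the four cells where they split and merge form a junction. The two lanes share only the cells $(\pm1,\pm1)$.

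**Property 8.** *The plans of two lanes can use a crossing simultaneously and without delay.*

*Reason.* Reserve a shared cell $(x,y)$ with $xy=1$ for the horizontal lane at times congruent to 0 or 1 modulo 4, and for the vertical lane at all other times. Reserve the cells with $xy=-1$ in the opposite way.

The first shared cells on the two branches of a lane are equally far along the lane and have opposite signs of $xy$. Exactly one of them is thus reserved for the lane when a given agent would arrive. The agent takes that branch. Agents never stop inside a junction, so it reaches the second shared cell two steps later. The sign has changed and the time has advanced by two, so this cell is also reserved for its lane.

The two lanes share no edges and hence do not collide. Both branches have the same length, so the timing within each plan is unchanged. ∎

**Theorem 5.** *For every $K\ge2$ there is a constant $C_K$ such that the following holds for every fixed $T>C_K$. Given a separable instance on a grid with $K$ teams and root key $T$, it is NP-hard to distinguish $\mathrm{OPT}=T$ from $\mathrm{OPT}>K(T-C_K)$. In particular, Corollary 3 holds on grids.*

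*Proof.* A route uses at most $g=20r+40K$ cells of any junction, and $r$ depends only on $K$. Set $C_K=g$ and $p=T-g$.

The crossings are the only addition to the construction of Section 3. Each one involves two lanes of different teams and, like a hub, is attached only to belts. Properties 3, 5, 6 and 7 and the separability claim of Property 4 therefore hold with the same proofs. For a good system, the selected routes meet only in crossings. Their plans can run simultaneously by Property 8, so $\mathrm{OPT}=T$. ∎

### 4.2 Dead Ends

Counters need parked vertices and are unavailable in dead-end instances. We therefore send only one unit of flow per question. We also lengthen the hubs and use them in both directions. Opposing traffic is a known source of hardness in path finding [16].

A *corridor* is an induced path without endpoints whose inner vertices have degree two in $G$.

**Property 9.** *Suppose that team 1 has positive net flow through a corridor of $c$ vertices in one direction, and that each of the other $K-1$ teams has positive net flow through it in the other direction. Then the corridor is occupied at no fewer than $2c+K-2$ times.*

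*Reason.* If $c=1$, all $K$ teams visit the single vertex, and the claim follows. Let $c\ge2$. A maximal stay of an agent in the corridor begins and ends at ends of the corridor. It contributes to the net flow only if these ends differ. Every team thus has a stay that traverses the corridor in its direction, and this stay covers at least $c$ times.

Two such stays in opposite directions cannot overlap. At their first common time one agent would be at its entry end, and at their last common time one would be at its exit end. The two agents would have changed their order inside the corridor.

The $K-1$ stays in the same direction begin at distinct times, so together they cover at least $c+K-2$ times. The stay of team 1 adds at least $c$ more. ∎

**Theorem 6.** *Fix $K\ge2$ and $T\ge4$. Given a dead-end instance with $K$ teams, it is NP-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}\ge2T+K-5$.*

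*Proof.* Let $c=T-3$ and $M=2T+K-6$. We change the construction of Section 3.2 as follows.

- We omit the counters, the source and sink paths and the clock agent. The empty belts now connect $v^*$ to the forks.
- Each fork gets one start leaf and each join gets one target leaf of its team.
- The vertices of a belt of team $i$ are no longer endpoints. Each gets a start leaf and a target leaf of team $i$ instead. Belts still have at least $2M$ vertices.
- Each hub becomes a corridor of $c$ vertices. The lane of team 1 traverses it in one direction, and the other lanes traverse it in the other.

Suppose that the system is good, with strategy $f$. All agents leave their start leaves in the first step. Agents on lanes that $f$ does not select then enter the adjacent target leaves. Every other agent walks along its selected lane to the next vertex with a target leaf and enters that leaf. The selected lanes are disjoint, and agents on one lane do not catch up with each other. The makespan is at most $c+3=T$.

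Suppose that the system is bad and that a solution has makespan at most $M$. The argument for Property 5 applies with $p=1$ after each leaf is merged with its neighbor and each corridor is treated as a junction. Every question thus has a lane with positive flow, and some corridor lies on $K$ such lanes.

By Property 9, this corridor is occupied at no fewer than $2c+K-2=M-2$ times. It has distance at least two from all endpoints, so it can be occupied only at the $M-3$ times $2,\dots,M-2$. This is a contradiction. ∎

Unless P = NP, the choice $T=4$ rules out factors below $(K+3)/4$, and large $T$ rules out factors below 2. By Property 1 and Theorem 1, the threshold for dead-end instances is then $\Theta(K)$, and it is exactly 2 for two teams.

### 4.3 Dead Ends on Grids

**Theorem 7.** *There is an absolute constant $\gamma$ such that the following holds for all fixed $K\ge2$ and $c\ge1$. Given a dead-end instance on a grid with $K$ teams, it is NP-hard to distinguish $\mathrm{OPT}\le c+\gamma\sqrt K$ from $\mathrm{OPT}\ge2c+K-1$.*

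*Proof.* Let $M=2c+K-2$ and $w=\lceil\sqrt K\rceil$.

*Aisles.* Take the drawing of the forks, lanes, hubs and joins from Section 4.1, without counters and without doubling the lanes at crossings. Each lane of a question $q$ is a path between the lowest cell $x_q$ of its fork and the lowest cell $y_q$ of its join. Connect the cells $x_q$ on their left by paths that no lane uses.

Stretch the drawing by a sufficiently large constant factor, depending on $K$ and $c$. Each edge becomes a straight *aisle* with more than $2M$ inner cells. A team *owns* an aisle if one of its lanes uses it.

*Racks.* A *rack* is a comb with $w$ teeth that are four columns apart. Each tooth has $w$ pairs of leaves, two rows apart, and the leaves of a pair lie on opposite sides of the same cell. The rack is attached to one aisle cell, its *entrance*. It fits into a square of side $O(w)$, and all of its cells are within distance $O(w)$ of the entrance.

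Attach racks along every owned aisle. Place them at distances $\Theta(w)$ from each other and from the ends of the aisle, so that they touch nothing else. There is one exception per hub. In an aisle at its door, we widen one gap to $c+\Theta(w)$ and designate $c$ consecutive cells of this gap as a corridor.

*Endpoints.* In each rack, every team that owns the aisle receives one pair of leaves, as a start and a target. For each question, we add a start leaf below $x_q$ and a target leaf below $y_q$. For team 1 we exchange these two roles, so that its lanes run from right to left. This is a dead-end instance on a grid.

*Good systems.* The selected lanes share only crossing cells. Call an agent *active* if its rack lies on a selected lane of its own team, or if it is the extra agent of a question. We use four stages.

1. Every inactive agent moves to the other leaf of its pair.
2. Every active agent walks onto its lane.
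3. Every active agent walks along its lane to the next entrance or to the end of the lane.
4. Every active agent walks to the target of its team there.

Each rack has at most one active agent. In stage 3, all active agents leave at once. Their walks overlap only at their first and last cells and at crossing cells, and each walk contains at most one crossing cell. If two agents would reach a crossing cell together, one of them waits for one step in front of it. Stage 3 takes $c+O(w)$ steps, and the other stages take $O(w)$ steps.

*Bad systems.* Suppose that a solution has makespan at most $M$. No team can cross the middle of an aisle that it does not own. Every rack contains equally many starts and targets of each team. By conservation, the net flow of a team vanishes along every aisle that it does not own.

Between the forks and the joins, the lanes of one team are disjoint. The net flow of the team is thus constant along each of them, and these values sum to 1 for each question. Hence every question has a lane with positive flow, and some corridor lies on $K$ such lanes. By Property 9, it is occupied at no fewer than $M$ times. Only the times $1,\dots,M-1$ are available, a contradiction. ∎

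Unless P = NP, the choice $c=1$ shows that the threshold for dead-end instances on grids is $\Omega(\sqrt K)$. Large $c$ shows that it is exactly 2 for two teams.

## 5 Conclusions

On separable TAPF instances, the root key $R$ of CBM is a lower bound on the optimal makespan, and taking turns gives the upper bound $K(R-1)+1$. We showed that it is NP-hard to tell which of the two is the true value. Unless P = NP, no polynomial-time replacement for the high level of CBM therefore has a better worst-case factor than taking turns, on general graphs or on grids. This is a worst-case statement and is compatible with the good performance of CBM on random instances.

Two gaps remain for dead-end instances with more than two teams. The threshold lies between $\max\{2,(K+3)/4\}$ and $K$ on general graphs, and between $\max\{2,\Omega(\sqrt K)\}$ and $K$ on grids.
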